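\documentclass[12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{framed}
\usepackage[breaklinks]{hyperref}

\newtheorem{mythm}{Theorem}
\newtheorem{myprop}{Proposition}
\newtheorem{mycor}{Corollary}
\newtheorem{mylemma}{Lemma}
\theoremstyle{definition}
\newtheorem{mydef}{Def.}
\newtheorem{myprob}{Problem}
\newtheorem{myex}{Example}
\newtheorem*{myexc}{Example 1 (continued)}
\newtheorem{myremark}{Remark}

\newcommand{\cS}{\mathcal S}
\newcommand{\cE}{\mathcal E}
\newcommand{\cV}{\mathcal V}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\DeclareMathOperator{\Vars}{Vars}
\DeclareMathOperator{\Pa}{Pa}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\dof}{dof}
\DeclareMathOperator{\spn}{span}

\begin{document}

\begin{frontmatter}

\title{A note on the invariance of the causal ordering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
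Simon's causal ordering is read off the pattern of variables in a system of equations, and algebraic manipulation can change that pattern without changing the solution. In this note we show that, for generic nonlinear equations, the ordering is nevertheless a property of the solution. We allow every smooth rewriting, with any number of new hidden variables, that keeps the observed variables as functions of the inputs. Each original equation is covered by an equation of the rewriting, and no effect can be covered before its causes. Under a counting condition that can be tested in polynomial time, the input--output map determines the whole structure, including hidden variables and feedback loops, among all models that are no larger. We then give an exact combinatorial formula for the least number of unknowns that must be solved for simultaneously, over all rewritings with a given number of variables per equation. Whether all loops can be removed is decidable in polynomial time. Whether a given number of simultaneous unknowns suffices is NP-complete.
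\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:intro}
\noindent
In 1953 Simon proposed to infer causal dependencies from the way variables appear in a system of equations \cite{simon1953}. Take, for instance, $x_1=F(u_1)$ and $x_2=G(x_1,u_2)$, with inputs $u_1,u_2$. The first equation settles $x_1$ and the second then settles $x_2$, so $x_1$ is a cause of $x_2$. Now replace the second equation by $x_2=G(F(u_1),u_2)$. The solution is the same and no equation has grown, but $x_1$ is no longer a cause of $x_2$.

Simon saw this difficulty, and for linear systems he tied it to the identifiability of the equations. Later work has mostly met it with an assumption: the modeler must supply equations that stand for separate mechanisms \cite{iwasaki1986}. Under that assumption the ordering is well defined \cite{nayak1994,dash2008}, is computable in polynomial time \cite{nayak1994,goncalves2016}, and predicts the effects of interventions \cite{blom2021}. These results leave a prior question open. How much of the ordering belongs to the system being modeled, and how much to the way it was written down?

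The question has a computational side too. The ordering tells a simulator which equations have to be solved together. If a different formulation could dissolve these groups, the cost of solving them would be an accident of notation.

In this paper we state the question formally (\S\ref{sec:problem}) and answer it for generic nonlinear models. Our main contributions are (\S\ref{sec:invariance}) to show that the ordering persists in every smooth rewriting and, under a counting condition, is determined by the input--output map; and (\S\ref{sec:loops}) to determine exactly how far rewriting can simplify the feedback loops of a model.

\subsection{Informal Preliminaries}
\noindent
Suppose that only some variables of a model are observed, perhaps just one. A \emph{rewriting} is any other system of equations that gives these variables the same values for the same inputs. It may discard the hidden variables and introduce as many new ones as it likes. It need not be obtained from the original by any particular rules.

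One rewriting always exists: write each observed variable as a single function of all the inputs. What makes a model informative is that each equation involves few variables. For linear equations even this requirement achieves nothing. An output is a linear form in the inputs, and it can be summed term by term, in any order, by equations in three variables.

Nonlinear equations behave differently. A small perturbation of one equation changes the output, to first order, by a fixed weight times an arbitrary function of the variables of that equation. Such a term cannot be assembled from finitely many terms of the same kind, unless one of them has access to those variables. So each equation leaves a trace in the output. A rewriting may merge equations or duplicate them, but we shall see that it cannot bypass one.

\subsection{Related Work}
\noindent
\textbf{Causal ordering}. The decomposition behind Simon's ordering is that of Dulmage and Mendelsohn \cite{dulmage1958}. Nayak \cite{nayak1994} computes it by matching, and Dash and Druzdzel \cite{dash2008} prove Simon's procedure correct. Our starting point is the complexity study of Gon\c{c}alves and Porto \cite{goncalves2016}, who recall that row operations can alter the ordering.\footnote{The NP-completeness theorem of \cite{goncalves2016} concerns complete substructures of a prescribed size. The minimal ones, which are those Simon's procedure needs, are the initial blocks of Def.~\ref{def:ordering} and can be listed in polynomial time. We do not use that theorem.} The standing of the ordering as an account of causality was debated in \cite{iwasaki1986,dekleer1986}, and its probabilistic and interventional content is developed in \cite{blom2021,mooij2026}. The formal results in this line concern a given list of equations.

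\textbf{Superpositions}. Hilbert \cite{hilbert1902} and Ostrowski \cite{ostrowski1920} obtained analytic functions that are not compositions of analytic functions of fewer variables; see the survey \cite{vitushkin2004}. Their arguments count Taylor coefficients. Such a count does not separate two systems whose equations have equally many variables, since the second may have more equations. Beloshapka \cite{beloshapka2007} and Stepanova \cite{stepanova2019} study bivariate functions built from univariate ones and addition, and Stepanova constructs differentially algebraic functions that have no such representation. Farhoodi et al.\ \cite{farhoodi2019} characterize the functions computed by a tree with distinct inputs, and Filom et al.\ \cite{filom2020} derive differential constraints for a fixed feedforward network. Closest in spirit to our Theorem~\ref{thm:unique} is Fefferman's theorem that a generic layered $\tanh$ network is determined by its output \cite{fefferman1994}. Here both systems may have arbitrary smooth laws and feedback, and the competing system need not be generic.

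\textbf{Techniques}. We borrow two ideas. One is to linearize a transcendence question by letting derivations act on K\"ahler differentials, as in Ax \cite{ax1971}. The other is to remove the terms of a sum one at a time by directional derivatives, as is done for ridge functions \cite{diaconis1984}.

\section{The Invariance Problem}\label{sec:problem}
\noindent
We first fix notation, which follows \cite{goncalves2016} except that inputs are listed separately.

\begin{mydef}\label{def:structure}
A \textbf{structure} $\cS(\cE,\cV,\cU)$ consists of finite sets of equations $\cE$, unknowns $\cV$ and inputs $\cU=\{u_1,\dots,u_n\}$, with a set of variables $\Vars(f)\subseteq\cU\cup\cV$ for each $f\in\cE$. The \textbf{arity} of $f$ is $|\Vars(f)|$, and that of $\cS$ is the largest arity of an equation. A \textbf{total causal mapping} is a bijection $\varphi:\cE\to\cV$ with $\varphi(f)\in\Vars(f)$ for all $f$. The structure is \textbf{complete} if one exists.
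\end{mydef}

All our structures are complete. For $E\subseteq\cE$ we write $\Vars(E)$ for the set of variables that appear in $E$. For a set $X$ of variables, $\nu(E,X)$ is the size of a maximum matching between $E$ and $X$, where an equation may be matched to a variable that appears in it.

\begin{mydef}\label{def:ordering}
Write $f\to f'$ if $\varphi(f)\in\Vars(f')$. The \textbf{causal ordering} $\preceq$ is the reflexive and transitive closure of $\to$. For an unknown $x$, we write $f\preceq x$ if $f\preceq\varphi^{-1}(x)$. A \textbf{block} is a maximal set $B$ of equations that all precede one another, and its unknowns are $\cV_B=\varphi(B)$.
\end{mydef}

None of this depends on $\varphi$ \cite{dulmage1958,nayak1994}. The unknowns that appear in a set $E$ include $\varphi(E)$, and there are no others exactly when $E$ is closed downwards under $\preceq$. The downward closed sets are therefore Simon's \emph{complete substructures}. For the same reason, a nonempty proper subset $E$ of a block $B$ contains more than $|E|$ unknowns of $\cV_B$.

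\begin{myex}\label{ex:main}
Consider the equations
\begin{gather*}
f_1(u_1,u_2,x_1),\quad f_2(x_1,x_4,x_2),\quad f_3(u_3,x_2,x_3),\\
f_4(u_4,x_3,x_4),\quad f_5(u_5,x_4,x_5),
\end{gather*}
with $\varphi(f_i)=x_i$. The blocks, in order, are $\{f_1\}$, the feedback loop $\{f_2,f_3,f_4\}$, and $\{f_5\}$. We shall suppose that only $x_5$ is observed. $\Box$
\end{myex}

\begin{mydef}\label{def:model}
A \textbf{model} $M$ over $\cS$ consists of a set $\cO\subseteq\cV$ of \textbf{observed} unknowns, an operating point $p=(u^*,x^*)\in\mathbb R^{\cU\cup\cV}$ and, for each equation $f$, a $C^\infty$ function of $\Vars(f)$, also written $f$. These functions are defined near $p$ and vanish at $p$, and the matrix $(\partial f/\partial x)_{f\in\cE,\,x\in\cV}$ is invertible at $p$. Unknowns outside $\cO$ are \textbf{hidden}.
\end{mydef}

By the implicit function theorem, the equations $f=0$ determine each unknown as a smooth function $x(u)$ near $u^*$.

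\begin{mydef}\label{def:rewriting}
A \textbf{rewriting} of $M$ is a model $M'$, over any structure, with the same inputs, the same $u^*$ and the same observed unknowns, such that each observed unknown is the same function of $u$ near $u^*$ in both models.
\end{mydef}

Every model has a total causal mapping with $\partial f/\partial\varphi(f)\neq0$ at $p$ for all $f$. So each equation can be put, on its own, in the form
\[
f=\varphi(f)-F_f\bigl(\Pa(f)\bigr),\qquad \Pa(f)=\Vars(f)\setminus\{\varphi(f)\}.
\]
We call $F_f$ the \emph{law} of $f$.

\begin{mydef}\label{def:generic}
A model in this form is \textbf{generic} if
\begin{itemize}
\item[(a)] the numbers $u_i^*$ and $\partial^\alpha F_f(p)$, for all $i$, all $f$ and all multi-indices $\alpha$ (including $\alpha=0$), are algebraically independent over $\mathbb Q$; and
\item[(b)] every equation precedes some observed unknown.
\end{itemize}
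It is \textbf{generic up to order} $d\geq1$ if (a) is required only for $|\alpha|\le d$.
\end{mydef}

Equations that violate (b) can be deleted without affecting $\cO$. Condition (a) holds almost always. Draw the coordinates of $p$ and the nonconstant Taylor coefficients of the laws independently and uniformly from $[-1,1]$. The series converge near $p$, and each of the countably many nonzero polynomials over $\mathbb Q$ vanishes on these numbers with probability zero. This includes the Jacobian determinant.

\begin{myprob}\label{prob:inv}
Given a generic model $M$, determine which features of its structure and causal ordering persist in its rewritings.
\end{myprob}

\section{Simon's Causal Ordering and its Invariance}\label{sec:invariance}
\noindent
From now on $M$ is a generic model over $\cS(\cE,\cV,\cU)$, and $M'$ is a rewriting of it. Nothing is assumed of $M'$ unless stated.

\subsection{Covering and Separation}
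\noindent
Let $K$ be the field of fractions of the ring $\mathbb R[[u-u^*]]$ of formal power series, with derivations $\partial_i=\partial/\partial u_i$. We regard each variable $z$ of either model as an element of $K$, namely the Taylor series of $z(u)$. For $a\in K$ and a finite set $Z\subseteq K$, put
\[
da=(\partial_1a,\dots,\partial_na)\in K^n,\qquad P(Z)=\spn_K\{dz: z\in Z\}.
\]
For an equation $g$ of either model, let $P(g)=P(\Vars(g))$, and let $g_z\in K$ be the Taylor series of $\partial g/\partial z$ along the solution. The chain rule gives $\sum_zg_z\,dz=0$. Some $g_z$ is nonzero, so
\begin{equation}\label{eq:dim}
\dim P(g)\le|\Vars(g)|-1 .
\end{equation}

\begin{mydef}\label{def:cover}
An equation $g$ \textbf{covers} an equation $f$ if $P(f)\subseteq P(g)$.
\end{mydef}

For analytic models this says that, near almost every point of the solution, each variable of $f$ is a function of the variables of $g$.

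Let $J=(f_z)$ be the Jacobian of $M$, with rows $J_f$ for $f\in\cE$ and columns $\cU\cup\cV$. For $Z\subseteq\cU\cup\cV$ define the \emph{rank}
\[
\rk(Z)=|Z|-|\cE|+\nu\bigl(\cE,(\cU\cup\cV)\setminus Z\bigr),
\]
and for $E\subseteq\cE$ put $\rk(E)=\rk(\Vars(E))$. The rank depends only on the structure and is computed by one maximum matching. Proposition~\ref{prop:jacobian} collects the standard facts about generic matrices that we need.

\begin{myprop}\label{prop:jacobian}
The following hold over $K$.
\begin{itemize}
\item[(a)] The submatrix of $J$ with rows $E$ and columns $X$ has rank $\nu(E,X)$.
\item[(b)] The $(x,f)$ entry of the inverse of $(f_x)_{f\in\cE,\,x\in\cV}$ is nonzero if $f\preceq x$.
\item[(c)] A vector $c\in K^{\cU\cup\cV}$ satisfies $\sum c_z\,dz=0$ if and only if it is a combination of rows of $J$. Hence $\dim P(Z)=\rk(Z)$.
\end{itemize}
Statements (a) and (c) also hold over $\mathbb R$ at each $u$ near $u^*$.
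\end{myprop}
\begin{proof}
(a) A minor is a signed sum over the perfect matchings of its rows and columns. Such a matching is determined by its edges outside $\varphi$, so different matchings give different monomials in the first derivatives of the laws. Thus the minor is nonzero at $p$ if a matching exists, and vanishes identically otherwise.

(b) Take a shortest path $f=f_0\to\dots\to f_l=\varphi^{-1}(x)$ and rematch each $f_i$, $i\ge1$, to $\varphi(f_{i-1})$. This matches $\cE\setminus\{f\}$ with $\cV\setminus\{x\}$, so the cofactor is nonzero.

(c) The $n+|\cE|$ vectors $dz$ span a space of dimension $n$, and the rows of $J$ are $|\cE|$ independent relations among them. So they span all relations. By (a), the relations supported in $Z$ form a space of dimension $|\cE|-\nu(\cE,(\cU\cup\cV)\setminus Z)$.
\end{proof}

We now give algebraic form to the perturbations of \S\ref{sec:intro}. Let $\Omega$ be the $K$-vector space of K\"ahler differentials of $K$ over $\mathbb Q$, with its universal derivation $\delta:K\to\Omega$. Here $K$ is taken as an abstract field, so $\delta$ should not be confused with $d$. We use three standard facts \cite[Ch.~16]{eisenbud1995}, \cite{ax1971}:
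\begin{itemize}
\item Elements of $K$ that are algebraically independent over $\mathbb Q$ have linearly independent images under $\delta$.
\item There is a $K$-linear map $\pi:\Omega\to K^n$ with $\pi(\delta a)=da$.
\item Each $\partial_i$ acts additively on $\Omega$ by $\partial_i(a\,\delta b)=(\partial_ia)\,\delta b+a\,\delta(\partial_ib)$.
\end{itemize}
For $a\in K$, an equation $g$ and a finite set $Z\subseteq K$, define
\begin{gather*}
\theta(a)=\delta a-\sum_i(\partial_ia)\,\delta u_i,\qquad \omega_g=\sum_zg_z\,\delta z,\\
R(Z)=\Bigl\{\,\sum_{z\in Z}c_z\,\delta z\;:\;c_z\in K,\ \sum_{z\in Z}c_z\,dz=0\Bigr\}.
\end{gather*}
Intuitively, $\theta(a)$ is the perturbation of $a$ at fixed inputs, $\omega_g$ is the perturbation of equation $g$, and $R(Z)$ holds the perturbations of the relations among the members of $Z$.

Let $A$ be the set of all variables of $M$ and $M'$. For an equation $g$, put
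\[
[g]=\{a\in A: da\in P(g)\},\qquad R_g=R([g]).
\]
Note that $\Vars(g)\subseteq[g]$ and $P([g])=P(g)$.

\begin{mylemma}\label{lemma:basic}
\begin{itemize}
\item[(a)] In either model, $\omega_g=\sum_zg_z\,\theta(z)$ for every equation $g$. For every unknown $x$, $\theta(x)$ is a combination of the $\omega_g$ with $g\preceq x$. In $M$, all coefficients of this combination are nonzero.
\item[(b)] If $g$ covers $f$, then $\omega_f\in R_g$. In particular $\omega_g\in R_g$.
\item[(c)] If $a\in[g]$, then $\theta(a)\in R_g+\spn\{\theta(z):z\in\Vars(g)\}$.
\end{itemize}
\end{mylemma}
\begin{proof}
Whenever $\sum c_z\,dz=0$, we have $\sum c_z\theta(z)=\sum c_z\delta z$. This gives the formula in (a). Applied to an expression of $da$ in terms of the $dz$, $z\in\Vars(g)$, it gives (c). Next, $\theta(u_i)=0$, and the equations $g\preceq x$ form a complete substructure. Their Jacobian with respect to their unknowns is invertible, being a diagonal block of an invertible block triangular matrix. Inverting it and using Proposition~\ref{prop:jacobian}(b) proves the rest of (a). Finally, (b) holds because $\Vars(f)\subseteq[g]$.
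\end{proof}

Lemma~\ref{lemma:separation} is the key to all our results. It is the only place where higher derivatives of the laws are used.

\begin{mylemma}[Separation]\label{lemma:separation}
Let $Z_1,\dots,Z_N$ be any finite subsets of $K$, and suppose that
\[
\sum_{e\in\cE}c_e\,\omega_e\in R(Z_1)+\dots+R(Z_N),\qquad c_e\in K .
\]
If $c_f\ne0$, then $P(f)\subseteq P(Z_i)$ for some $i$.
\end{mylemma}
\begin{proof}
Otherwise each term on the right can be removed by a differential operator that raises the order of the $f$-term on the left. See \ref{app:separation}.
\end{proof}

\subsection{Invariance of the Ordering}

\begin{mythm}\label{thm:order}
Let $M$ be a generic model and $M'$ any rewriting of it.
\begin{itemize}
\item[(i)] Every equation of $M$ is covered by an equation of $M'$ that precedes an observed unknown.
\item[(ii)] If $f\preceq f'$ in $M$ and an equation $g'$ of $M'$ covers $f'$, then some $g\preceq g'$ in $M'$ covers $f$.
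\item[(iii)] For every block $B$ of $M$ there is a block $C$ of $M'$ such that every equation of $B$ is covered by an equation of $C$, and none is covered by an equation that strictly precedes $C$.
\end{itemize}
\end{mythm}
\begin{proof}
(i) Let $f\preceq x$ with $x\in\cO$. By Lemma~\ref{lemma:basic}(a) in $M$, we have $\theta(x)=\sum c_e\omega_e$ with $c_f\ne0$. By Lemma~\ref{lemma:basic}(a,b) in $M'$, we have $\theta(x)\in\sum_{g\preceq x}R_g$. Apply Lemma~\ref{lemma:separation}.

(ii) Let $x=\varphi(f')$. Again $\theta(x)=\sum c_e\omega_e$ with $c_f\neq0$. Since $x\in[g']$, Lemma~\ref{lemma:basic} gives
\[
\theta(x)\in R_{g'}+\spn\{\theta(z):z\in\Vars(g')\}\subseteq\sum_{g\preceq g'}R_g .
\]
Apply Lemma~\ref{lemma:separation} once more.

(iii) By (i), some block of $M'$ covers an equation of $B$. Take a minimal such block $C$ and apply (ii).
\end{proof}

In other words, the equations covered by a complete substructure of $M'$ form a complete substructure of $M$. The theorem restricts neither the size nor the arity of $M'$.

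\subsection{Uniqueness of the Structure}
\noindent
In the opening example of \S\ref{sec:intro}, the second equation already covers the first. Def.~\ref{def:reduced} excludes this by a count in Simon's style. Write $\dof(E)=|\Vars(E)|-|E|$ for the degrees of freedom left by a set $E$ of equations, with inputs counted as variables.

\begin{mydef}\label{def:reduced}
A structure is \textbf{reduced} if $\dof(E)>\dof(\{f\})$ whenever $f\in E\subseteq\cE$ and $|E|\ge2$.
\end{mydef}

Equivalently, for every $f$, each nonempty $E\subseteq\cE\setminus\{f\}$ contains at least $|E|+1$ variables outside $\Vars(f)$. By Hall's theorem this is in turn equivalent to the following condition, which can be tested in polynomial time:
\begin{equation}\label{eq:hall}
\begin{gathered}
\text{for every equation $f$ and every variable $z$, the set $\cE\setminus\{f\}$}\\
\text{can be matched into the variables outside $\Vars(f)\cup\{z\}$.}
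\end{gathered}
\end{equation}
A common case is that each equation has one input of its own and there are no other inputs. Then $\dof(E)$ is the number of unknowns in $E$. Such a structure is reduced unless the unknowns of one equation all appear in another.

\begin{mylemma}\label{lemma:reduced}
Let $\cS$ be reduced and $f\in\cE$. The only linear relations among the $dz$, $z\in\Vars(f)$, are the multiples of $J_f$, so $\dim P(f)=|\Vars(f)|-1$. A variable $z$ of $M$ with $dz\in P(f)$ belongs to $\Vars(f)$. No equation of $M$ covers another.
\end{mylemma}
\begin{proof}
By \eqref{eq:hall} and Proposition~\ref{prop:jacobian}(a,c), a relation supported in $\Vars(f)\cup\{z\}$ uses no row of $J$ other than $J_f$. This proves the first two claims. The third follows because any other equation has a variable outside $\Vars(f)$.
\end{proof}

We say that $M'$ is \emph{no larger} than $M$ if, for every $k$, it has at most as many equations of arity $\ge k$ as $M$ has.

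\begin{mythm}\label{thm:unique}
Let $M$ be a generic model with a reduced structure. Let $M'$ be a rewriting that either is no larger than $M$, or is itself generic with a reduced structure. Then there is a bijection $f\mapsto g_f$ from the equations of $M$ to those of $M'$, and a bijection $\sigma$ from the variables of $M'$ to those of $M$ that fixes $\cU\cup\cO$, such that
\[
\sigma(\Vars(g_f))=\Vars(f)\quad\text{for all } f .
\]
So the two models have the same structure and the same causal ordering, up to the names of equations and hidden variables.
\end{mythm}
\begin{proof}
Theorem~\ref{thm:order} pairs off the equations. Lemma~\ref{lemma:separation} then shows that a variable shared by two equations of $M'$ depends only on the variables shared by their partners in $M$. See \ref{app:unique}.
\end{proof}

The proof also shows that $dz$ is a combination of those $dx$ for which $x$ appears in every equation containing $\sigma(z)$. When $\sigma(z)$ is the only such $x$, the vectors $dz$ and $d\sigma(z)$ are proportional. For analytic models, the hidden variable is then recovered up to a local change of coordinate, near almost every point.

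\begin{myexc}
Any $j\ge2$ of the five equations contain at least $j+3$ variables, so the structure is reduced. Suppose five equations of arity three reproduce the single function $x_5(u_1,\dots,u_5)$ of a generic model. Then they have exactly the structure of Example~\ref{ex:main}, with its four hidden variables and its hidden loop. $\Box$
\end{myexc}

\section{Feedback Loops and their Complexity}\label{sec:loops}
\noindent
Theorem~\ref{thm:unique} leaves open whether a larger rewriting could be easier to solve. We measure this by \emph{tearing} \cite{steward1965}: guess a few unknowns of a block, compute the others one at a time, and use the leftover equations to correct the guess.

\begin{mydef}\label{def:tearing}
A \textbf{tearing} of a block $C$ of a model consists of a set $H\subseteq\cV_C$, an ordering $z_1,\dots,z_s$ of $\cV_C\setminus H$, and distinct equations $g_1,\dots,g_s\in C$, such that for each $i$
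\[
\Vars(g_i)\cap\cV_C\subseteq H\cup\{z_1,\dots,z_i\}
\]
and $\partial g_i/\partial z_i\ne0$ at the operating point. The \textbf{tearing number} of $C$ is the least possible $|H|$. That of a model is the maximum over its blocks.
\end{mydef}

The tearing number is zero exactly when every block is a single equation, that is, when the model has no loops. For a generic model it depends only on the structure.

\subsection{The Best Possible Rewriting}
\noindent
The rewritings of a given arity involve unboundedly many arbitrary functions. Even so, the best of them is described by a finite combinatorial problem.

\begin{mydef}\label{def:schedule}
Let $r\ge1$. An \textbf{$r$-schedule} of a block $B$ of $\cS$ is an ordered partition $(E_1,\dots,E_q)$ of $B$ with $\rk(E_i)\le r$ for all $i$. Let $X_i$ be the set of unknowns of $\cV_B$ that appear in $E_i$ and in no earlier part. The \textbf{cost} of the schedule is
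\[
\sum_i\bigl(|X_i|-\nu(E_i,X_i)\bigr)=\sum_i\bigl(|E_i|-\nu(E_i,X_i)\bigr).
\]
Let $\tau_r(B)$ be the least cost, or $\infty$ if there is no $r$-schedule, and let $\tau_r(\cS)=\max_B\tau_r(B)$.
\end{mydef}

The two sums agree because $\sum|X_i|=|B|=\sum|E_i|$.

\begin{mythm}\label{thm:tearing}
Let $M$ be a generic model over $\cS$. The least tearing number of a rewriting of $M$ of arity at most $r+1$ is exactly $\tau_r(\cS)$, where $\infty$ means that there is no such rewriting. When it is finite, the minimum is attained without new variables.
\end{mythm}
\begin{proof}
A tearing of the block $C$ of Theorem~\ref{thm:order}(iii) covers the equations of $B$ in some order. This order is a schedule, and Lemma~\ref{lemma:separation} bounds its cost by $|H|$. Conversely, a schedule tells us which equations to merge. See \ref{app:tearing}.
\end{proof}

Two cases deserve separate statements. The first says that a loop can be removed only by treating it as a whole.

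\begin{mycor}\label{cor:loopfree}
A generic model has a rewriting without loops and of arity at most $r+1$ if and only if $\rk(B)\le r$ for every block $B$.
\end{mycor}
\begin{proof}
The partition with the single part $B$ has cost zero. With $q\ge2$ nonempty parts, the first $q-1$ parts contain more unknowns of $\cV_B$ than equations. Then $|X_q|<|E_q|$ and the cost is positive.
\end{proof}

\begin{myexc}
The loop has rank $3$ and tearing number $1$. So $x_5$ is defined by five bivariate laws, but it is not a finite composition of smooth bivariate functions. Functions of three variables suffice. $\Box$
\end{myexc}

\begin{mycor}\label{cor:optimal}
Let $M$ be a generic model with a reduced structure in which every equation has arity $r+1$. No rewriting of arity at most $r+1$ has fewer equations, a smaller largest block, or a smaller tearing number than $M$.
\end{mycor}
\begin{proof}
By Lemma~\ref{lemma:reduced}, the spaces $P(f)$ are distinct and have dimension $r$. By \eqref{eq:dim}, an equation of the rewriting covers at most one equation of $M$. The first two claims now follow from Theorem~\ref{thm:order}(i,iii).

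For the same reason the parts of an $r$-schedule are single equations. Solve each of them for one unknown of $X_i$, if there is one, and put the remaining unknowns in $H$. This is a tearing whose size is the cost of the schedule. So the tearing number of $M$ is at most $\tau_r(\cS)$, and Theorem~\ref{thm:tearing} applies.
\end{proof}

\begin{myex}\label{ex:torus}
For $k\ge3$ and indices modulo $k$, consider generic laws
\[
x_{ij}=F_{ij}(x_{i-1,j},\,x_{i,j-1},\,u_{ij}),
\]
with one observed unknown. The structure is reduced, has arity four and is a single block. Order its equations in any way, and stop just before a row or column of the grid is first completed; say it is a row. At least $k-1$ columns are then partly processed. Each of them holds an unknown that has appeared although its own equation has not. So the unknowns seen outnumber the equations by at least $k-1$, and $\tau_3(\cS)\ge k-1$.

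Every rewriting of arity four, however long, therefore has tearing number at least $k-1$. In particular, no fixed number of simultaneous unknowns suffices for all models of arity four. $\Box$
\end{myex}

\subsection{Complexity of Rewriting}
\noindent
We can now classify the associated decision problem, which we call the Rewriting Decision Problem (RDP). By Theorem~\ref{thm:tearing} its answer is the same for all generic models over a structure.

\begin{framed}
\noindent
(RDP). Given a complete structure $\cS$ and integers $r\ge1$ and $t\ge0$, does a generic model over $\cS$ have a rewriting of arity at most $r+1$ and tearing number at most $t$?
\end{framed}

\begin{mycor}\label{cor:np}
RDP is solvable in polynomial time for $t=0$, and is NP-complete in general.
\end{mycor}
\begin{proof}
For $t=0$ use Corollary~\ref{cor:loopfree}. In general, one schedule per block is a certificate that can be checked by matchings.

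For hardness, let $\ell$ be the largest order of a square submatrix of a given $0/1$ matrix that can be permuted to lower triangular form with ones on the diagonal. This is the size of a maximum uniquely restricted matching in a bipartite graph, and deciding whether it reaches a given value is NP-complete \cite{golumbic2001}.

Add a zero row and a zero column, obtaining an $a\times b$ matrix. Then add $b+1$ rows and $a+1$ columns consisting entirely of ones. The result is square, of order $m=a+b+1$. Each nonempty proper set of rows meets more columns than it has rows, so the matrix is the pattern of a single block.

Its largest triangular submatrix has order $\ell+2$. Indeed, an all-ones column can only come first and an all-ones row only last, which gives the upper bound. To attain it, start with the added zero row and an all-ones column, and finish with an all-ones row and the added zero column. So the tearing number is $m-\ell-2$.

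Finally, give each equation inputs of its own, at least two, until its arity is $m+2$. The structure is then reduced. By Corollary~\ref{cor:optimal}, RDP with $r=m+1$ has answer yes exactly when $t\ge m-\ell-2$.
\end{proof}

\subsection{Polynomial Laws}
\noindent
Only finitely many derivatives are needed against rewritings of bounded size.

\begin{mycor}\label{cor:poly}
For all $n$ and $m$ there is a computable $d$ with the following property. Among models with $n$ inputs and at most $m$ equations, Theorems~\ref{thm:order}--\ref{thm:tearing} hold with `generic' weakened to `generic up to order $d$'. In particular, they hold there for almost all polynomial laws of degree $d$ and almost all operating points.
\end{mycor}
\begin{proof}
Proposition~\ref{prop:jacobian} needs only first derivatives. Lemma~\ref{lemma:separation} is applied only to families of subsets of $A$, and $|A|\le n+2m$. The last paragraph of \ref{app:separation} bounds the order it needs.
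\end{proof}

\begin{myremark}\label{rmk:scope}
Some genericity is necessary, as the linear case shows. So is some smoothness: by Kolmogorov's theorem \cite{kolmogorov1957}, every continuous function on a cube is a composition of continuous univariate functions and addition. The choice of operating point, on the other hand, matters little. Theorems~\ref{thm:order} and \ref{thm:unique} and the lower bound in Theorem~\ref{thm:tearing} use Def.~\ref{def:generic}(a) only through the algebraic independence of the corresponding series in $K$. If $M$ is analytic, that independence holds at every nearby point of the solution, and so do these results.
\end{myremark}

\section{Conclusions}
\noindent
Causal ordering has traditionally been applied to equations whose form is taken on trust. We have shown that, for generic nonlinear models, the solution itself constrains that form and often determines it. To summarize:

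\begin{itemize}
\item By Theorem~\ref{thm:order}, every smooth rewriting covers every equation of the model, and covers causes no later than their effects;
\item By Theorem~\ref{thm:unique}, a reduced structure, with its hidden variables and its causal ordering, is determined by the input--output map among all models that are no larger;
\item By Theorem~\ref{thm:tearing}, the least tearing number attainable at a given arity is a combinatorial invariant of the structure, and auxiliary variables never lower it;
\item By Corollary~\ref{cor:np}, deciding whether loops can be removed takes polynomial time, while minimizing the tearing number over all rewritings is NP-hard.
\end{itemize}

These results concern exact rewritings. They do not address approximation or recovery from finite data, nor models in which some laws have a special form, such as conservation laws. The degree in Corollary~\ref{cor:poly} is very large, and we do not know how small it can be made.

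\appendix

\section{Proof of Lemma~\ref{lemma:separation}}\label{app:separation}
\noindent
\emph{If $\sum_ec_e\omega_e\in R(Z_1)+\dots+R(Z_N)$ and $c_f\ne0$, then $P(f)\subseteq P(Z_i)$ for some $i$.}

\begin{proof}
A vector $\xi\in K^n$ acts on $K$ and on $\Omega$ as the operator $\sum_i\xi_i\partial_i$. We have $\xi(a)=\xi\cdot da$ and $\xi(a\eta)=\xi(a)\eta+a\,\xi(\eta)$ for $a\in K$ and $\eta\in\Omega$.

\textbf{A differentiation formula}. Suppose that elements of $K$ satisfy $da=\sum_ja_j\,dy_j$ and $da_j=\sum_la_{jl}\,dy_l$, with $a_{jl}=a_{lj}$. Then
\begin{equation}\label{eq:diff}
\xi\Bigl(\delta a-\sum_ja_j\,\delta y_j\Bigr)=\sum_l\xi(y_l)\Bigl(\delta a_l-\sum_ja_{lj}\,\delta y_j\Bigr).
\end{equation}
It suffices to check this for the operator $\partial_i$. The left side is then
\[
\delta(\partial_ia)-\sum_j(\partial_ia_j)\,\delta y_j-\sum_ja_j\,\delta(\partial_iy_j).
\]
From $\partial_ia=\sum_la_l\,\partial_iy_l$ we get $\delta(\partial_ia)=\sum_l(\partial_iy_l)\,\delta a_l+\sum_la_l\,\delta(\partial_iy_l)$. The terms in $\delta(\partial_iy_l)$ cancel, and substituting $\partial_ia_j=\sum_la_{lj}\,\partial_iy_l$ gives \eqref{eq:diff}.

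\textbf{The spaces $R(Z)$}. Let $Z\subseteq K$ be finite. Choose $y_1,\dots,y_r\in Z$ whose vectors $dy_j$ form a basis of $P(Z)$. For any $a\in K$ with $da\in P(Z)$, write $da=\sum a_j\,dy_j$ and put $\rho(a)=\delta a-\sum a_j\,\delta y_j$. The elements $\rho(a)$, $a\in Z$, lie in $R(Z)$. They span it, since $\sum c_a\,da=0$ implies $\sum c_a\delta a=\sum c_a\rho(a)$.

Equality of mixed partial derivatives gives $\sum_jda_j\wedge dy_j=0$ in $\bigwedge^2K^n$. Expanding in a basis that extends the $dy_j$, we find $da_j=\sum_la_{jl}\,dy_l$ with $a_{jl}=a_{lj}$ (Cartan's lemma). So \eqref{eq:diff} reads $\xi\rho(a)=\sum_l\xi(y_l)\,\rho(a_l)$. Let $Z^+$ consist of $Z$ and all the $a_l$ for $a\in Z$. We have shown:
\begin{itemize}
\item[(R1)] $P(Z^+)=P(Z)$, $|Z^+|\le(n+1)|Z|$, and $R(Z)+\xi R(Z)\subseteq R(Z^+)$ for every $\xi$.
\item[(R2)] If $\xi$ is orthogonal to $P(Z)$, then $\xi R(Z)\subseteq R(Z)$.
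\end{itemize}

\textbf{The derivatives of the laws}. For $e\in\cE$, let $F_{e,\alpha}\in K$ be the Taylor series of $\partial^\alpha F_e$ along the solution. Thus $F_{e,0}=\varphi(e)$. Write $\alpha+z$ for $\alpha$ with its entry at $z$ raised by one, and put
\[
\omega_{e,\alpha}=\delta F_{e,\alpha}-\sum_{z\in\Pa(e)}F_{e,\alpha+z}\,\delta z .
\]
Then $\omega_{e,0}=\omega_e$. By the chain rule and \eqref{eq:diff},
\begin{equation}\label{eq:tower}
\xi\,\omega_{e,\alpha}=\sum_{z\in\Pa(e)}\xi(z)\,\omega_{e,\alpha+z}.
\end{equation}

The $\omega_{e,\alpha}$ are linearly independent over $K$. To see this, note that the series $u_i$ and $F_{e,\alpha}$ are algebraically independent over $\mathbb Q$, because their constant terms are. Hence the $\delta u_i$ and $\delta F_{e,\alpha}$ are linearly independent. Every variable $z$ of $M$ is some $u_i$ or some $F_{e,0}$. So in a relation $\sum b_{e,\alpha}\omega_{e,\alpha}=0$, the coefficient of $\delta F_{e,\alpha}$ for $\alpha\ne0$ is $b_{e,\alpha}$, which must vanish. What remains is $\sum_eb_{e,0}J_e=0$, and the rows of $J$ are independent.

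Consequently we have an injective $K$-linear map
\[
\iota:\bigoplus_{e\in\cE}K[T_z:z\in\Pa(e)]\longrightarrow\Omega
\]
that sends the monomial $T^\alpha$ of component $e$ to $\omega_{e,\alpha}$. By \eqref{eq:tower}, $\xi\,\iota(Q)=\iota(\hat\xi Q)$, where
\[
(\hat\xi Q)_e=Q_e^\xi+\lambda_e\,Q_e,\qquad \lambda_e=\sum_{z\in\Pa(e)}\xi(z)\,T_z,
\]
and $Q_e^\xi$ is obtained by applying $\xi$ to the coefficients of $Q_e$. If $\lambda_e$ and $Q_e$ are nonzero, then $\hat\xi$ raises the degree of component $e$ by exactly one.

\textbf{The induction}. We prove the following by induction on $N$, for all $Q$ and all finite sets $Z_i$:
\begin{quote}
If $Q_f\ne0$ and $P(f)\not\subseteq P(Z_i)$ for all $i\le N$, then $\iota(Q)\notin\sum_{i\le N}R(Z_i)$.
\end{quote}
The lemma is the case in which $Q$ has degree zero. For $N=0$ the claim is the injectivity of $\iota$.

Let $N\ge1$, and suppose $\iota(Q)=\eta_1+\dots+\eta_N$ with $\eta_i\in R(Z_i)$. Choose $\xi$ orthogonal to $P(Z_N)$ but not to $P(f)$. The $dz$ with $z\in\Pa(f)$ span $P(f)$, so $\lambda_f\ne0$. By (R2), the elements $\eta_N,\xi\eta_N,\xi^2\eta_N,\dots$ lie in $R(Z_N)$, which has dimension at most $|Z_N|$. Hence some operator
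\[
D=\xi^s+b_{s-1}\xi^{s-1}+\dots+b_0,\qquad b_j\in K,\quad 0\le s\le|Z_N|,
\]
satisfies $D\eta_N=0$. Now $D\,\iota(Q)=\iota(Q')$, where $Q'_f$ has degree $\deg Q_f+s$ and so is nonzero. For $i<N$, applying (R1) $s$ times gives $D\eta_i\in R(Z_i')$ for a finite set $Z_i'$ with $P(Z_i')=P(Z_i)$. Thus $\iota(Q')\in\sum_{i<N}R(Z_i')$, contrary to the induction hypothesis.

\textbf{Finite order}. Suppose that the sets initially have size at most $s_1$, and define $s_{j+1}=(n+1)^{s_j}s_j$. The $j$th elimination uses an operator of order at most $s_j$ and leaves sets of size at most $s_{j+1}$. Starting from degree zero, all components of $Q$ therefore keep degree at most $d=s_1+\dots+s_N$. Identity \eqref{eq:tower} needs no genericity, and the injectivity of $\iota$ in degrees up to $d$ needs genericity only up to order $d$.
\end{proof}

\section{Proof of Theorem~\ref{thm:unique}}\label{app:unique}
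\noindent
\emph{Let $M$ be generic with a reduced structure. A rewriting that is no larger, or is itself generic with a reduced structure, has the same structure up to renaming equations and hidden variables.}

\begin{proof}
\textbf{Pairing the equations}. We first find a bijection $f\mapsto g_f$ with
\begin{equation}\label{eq:pair}
P(g_f)=P(f),\qquad|\Vars(g_f)|=|\Vars(f)| .
\end{equation}

Suppose $M'$ is no larger than $M$. We use downward induction on the arity $k$, assuming that the equations of arity greater than $k$ in the two models have all been paired. Let $f$ have arity $k$, and let $g$ cover it (Theorem~\ref{thm:order}). If $g=g_{f'}$ were already paired, then $f'$ would cover $f$, contrary to Lemma~\ref{lemma:reduced}. So $g$ has arity at most $k$. As $\dim P(f)=k-1$, inequality \eqref{eq:dim} forces \eqref{eq:pair} for $g_f=g$. Different $f$ have different spaces $P(f)$, and so get different partners. Since $M'$ is no larger, it has no further equation of arity $k$.

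Suppose instead that $M'$ is generic with a reduced structure. Then Theorem~\ref{thm:order} applies in both directions. Given $f$, we get $P(f)\subseteq P(g)\subseteq P(f')$ for some $g$ in $M'$ and $f'$ in $M$. Lemma~\ref{lemma:reduced} gives $f'=f$, so $P(g)=P(f)$. The same holds with the models exchanged. In each model the spaces are distinct and their dimensions determine the arities, so again we have \eqref{eq:pair}.

In both cases $g_f$ is the only equation of $M'$ that covers $f$, and the two models have equally many variables.

\textbf{Hidden variables appear twice}. Suppose a hidden variable $z$ of $M'$ appears only in $g_f$. Then $g_f$ is matched to $z$ and precedes no other equation, hence no observed unknown. This contradicts Theorem~\ref{thm:order}(i) for $f$.

\textbf{A quotient}. Let $W$ be the sum of the spaces $R(Z)$ over all $Z\subseteq A$ for which $P(Z)$ contains no $P(e)$, $e\in\cE$. Write $\equiv$ for congruence modulo $W$, and note that $\pi(W)=0$. By Lemma~\ref{lemma:separation}, the $\omega_e$ are linearly independent modulo $W$.

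So are the $\delta x$, $x\in\cU\cup\cV$. Indeed, if $\sum c_x\delta x\equiv0$, applying $\pi$ gives $\sum c_x\,dx=0$. By Proposition~\ref{prop:jacobian}(c) we have $c=\sum b_eJ_e$. Then $\sum b_e\omega_e\equiv0$, and so $b=0$ and $c=0$.

\textbf{Expressing the variables of $M'$}. We claim that for each variable $z$ of $M'$ there is a vector $\psi_z\in K^{\cU\cup\cV}$ such that
\begin{equation}\label{eq:psi}
\begin{gathered}
\delta z\equiv\sum_x\psi_{z,x}\,\delta x,\quad\text{and}\\
\psi_z\text{ is supported in }\Vars(f)\text{ whenever }z\in\Vars(g_f).
\end{gathered}
\end{equation}
For $z\in\cU\cup\cO$ take the unit vector at $z$. If $z\in\Vars(g_f)$, then $dz\in P(f)$, and $z\in\Vars(f)$ by Lemma~\ref{lemma:reduced}.

Let $z$ be hidden, and let it appear in $g_f$ and $g_{f'}$ with $f\ne f'$. By \eqref{eq:pair} we can write $dz=\sum a_x\,dx=\sum a'_x\,dx$, with $a$ supported in $\Vars(f)$ and $a'$ in $\Vars(f')$. Then $a-a'=\sum_ec_eJ_e$ for some $c$, and
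\[
\sum_ec_e\omega_e=\Bigl(\delta z-\sum a'_x\delta x\Bigr)-\Bigl(\delta z-\sum a_x\delta x\Bigr)\in R_{f'}+R_f .
\]
By Lemmas~\ref{lemma:separation} and \ref{lemma:reduced}, $c_e=0$ for $e\ne f,f'$. Therefore the vector
\[
\psi_z:=a-c_fJ_f=a'+c_{f'}J_{f'}
\]
is supported in $Y=\Vars(f)\cap\Vars(f')$, and $dz=\sum\psi_{z,x}\,dx$. Hence $\delta z-\sum\psi_{z,x}\delta x\in R(Y\cup\{z\})$. The space $P(Y\cup\{z\})$ lies in $P(f)\cap P(f')$, so by Lemma~\ref{lemma:reduced} it contains no $P(e)$. This proves the congruence in \eqref{eq:psi}. Since the $\delta x$ are independent modulo $W$, the vector $\psi_z$ is the same for every choice of the pair $f,f'$. The support condition follows.

\textbf{The matrix $(\psi_{z,x})$ is invertible}. By \eqref{eq:psi}, $\omega_{g_f}\equiv\sum v_x\delta x$ for a vector $v$ supported in $\Vars(f)$. Applying $\pi$ gives $\sum v_x\,dx=0$. By Lemma~\ref{lemma:reduced}, $v=\kappa_fJ_f$ for some $\kappa_f\in K$, that is, $\omega_{g_f}\equiv\kappa_f\omega_f$.

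Choose $x\in\cO$ with $f\preceq x$ in $M$. Lemma~\ref{lemma:basic}(a), applied in both models, gives
\[
\sum_ec_e\omega_e=\theta(x)=\sum_ec'_e\,\omega_{g_e}\equiv\sum_ec'_e\kappa_e\,\omega_e,\qquad c_f\ne0 .
\]
Hence $\kappa_f\neq0$. Modulo $W$, the span of the $\delta z$ over the variables $z$ of $M'$ thus contains every $\omega_f$, as well as every $\delta u_i$. By Lemma~\ref{lemma:basic}(a) it contains every $\delta x$. So the square matrix $(\psi_{z,x})$ is invertible.

A nonzero term of its determinant gives a bijection $\sigma$ with $\psi_{z,\sigma(z)}\ne0$ for all $z$. It fixes $\cU\cup\cO$, because those rows are unit vectors. By \eqref{eq:psi} we have $\sigma(\Vars(g_f))\subseteq\Vars(f)$, and by \eqref{eq:pair} the two sets have the same size.
\end{proof}

\section{Proof of Theorem~\ref{thm:tearing}}\label{app:tearing}
\noindent
\emph{The least tearing number of a rewriting of arity at most $r+1$ of a generic model over $\cS$ is $\tau_r(\cS)$, and it is attained without new variables.}

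\begin{proof}
\textbf{From a rewriting to a schedule}. Let $M'$ have arity at most $r+1$. Fix a block $B$ of $M$, and let $C$ be the block of $M'$ given by Theorem~\ref{thm:order}(iii). Take any tearing of $C$, with $H$, $z_1,\dots,z_s$ and $g_1,\dots,g_s$ as in Def.~\ref{def:tearing}. List the other equations of $C$ as $g_{s+1},\dots,g_{|C|}$.

Let $E_i$ be the set of equations of $B$ that are covered by $g_i$ and by no $g_j$ with $j<i$. These sets partition $B$, and $\rk(E_i)\le\dim P(g_i)\le r$ by Proposition~\ref{prop:jacobian}(c) and \eqref{eq:dim}. So they form an $r$-schedule; empty parts contribute nothing to its cost. We show that the cost is at most $|H|$.

Define subspaces of $\Omega$ by
\begin{gather*}
\Theta=\spn\{\theta(h):h\in H\},\\
L_0=\sum_{g\prec C}R_g+\sum_{e\in\cE\setminus B}K\omega_e,\qquad L_i=L_{i-1}+R_{g_i},
\end{gather*}
where $g\prec C$ ranges over the equations of $M'$ that strictly precede $C$. We claim that
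\begin{equation}\label{eq:known}
\theta(a)\in\Theta+L_i\quad\text{for all }a\in[g_i].
\end{equation}
A variable $z\in\Vars(C)\setminus\cV_C$ is an input or belongs to a block before $C$, so $\theta(z)\in L_0$ by Lemma~\ref{lemma:basic}(a,b). For $i\le s$, the identity $\omega_{g_i}=\sum_z(g_i)_z\theta(z)$ can be solved for $\theta(z_i)$. By induction, $\theta(z_i)\in\Theta+L_i$. Hence $\theta(z)\in\Theta+L_i$ for all $z\in\Vars(g_i)$ and all $i\le|C|$. Lemma~\ref{lemma:basic}(c) now gives \eqref{eq:known}.

Let $D_i$ be the space of vectors $c\in K^{E_i}$ such that $\sum_{f\in E_i}c_fJ_f$ vanishes on the columns $X_i$. By Proposition~\ref{prop:jacobian}(a), $\dim D_i=|E_i|-\nu(E_i,X_i)$. For $c\in D_i$ put $\omega(c)=\sum_{f\in E_i}c_f\omega_f$. We observe that:
\begin{itemize}
\item[(i)] $\omega(c)\in L_i$, by Lemma~\ref{lemma:basic}(b).
\item[(ii)] $\omega(c)\in\Theta+L_{i-1}$. Indeed, $\omega(c)$ is a combination of the $\theta(x)$ with $x\in\Vars(E_i)\setminus X_i$. If $x\in\cV_B$, then $x$ appears in some $E_j$ with $j<i$, so $x\in[g_j]$ and \eqref{eq:known} applies. Otherwise $x$ is an input or belongs to a block before $B$, and $\theta(x)\in\sum_{e\notin B}K\omega_e\subseteq L_0$.
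\item[(iii)] $\omega(c)\notin L_{i-1}$ if $c\ne0$. Otherwise, move the terms $\omega_e$ with $e\notin B$ to the left side and apply Lemma~\ref{lemma:separation}. Some equation of $E_i$ would be covered by an equation $g\prec C$ or by some $g_j$ with $j<i$. The choice of $C$ excludes the first, and the definition of $E_i$ the second.
\end{itemize}
By (i) and (ii), $\omega(c)\in(\Theta\cap L_i)+L_{i-1}$. By (iii), the image of $\Theta\cap L_i$ in $L_i/L_{i-1}$ therefore contains an isomorphic copy of $D_i$. That is,
\[
\dim(\Theta\cap L_i)-\dim(\Theta\cap L_{i-1})\ \ge\ |E_i|-\nu(E_i,X_i).
\]
Summing over $i$, the cost is at most $\dim\Theta\le|H|$. So $M'$ has tearing number at least $\tau_r(\cS)$. In particular, $\tau_r(\cS)$ is finite if such an $M'$ exists.

\textbf{From schedules to a rewriting}. Let $\tau_r(\cS)$ be finite. We keep all the variables of $M$ and replace the equations of each block $B$. Take an $r$-schedule $(E_1,\dots,E_q)$ of $B$ of cost $t=\tau_r(B)$. In this part, ranks and gradients are real ones, taken at the operating point.

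Let $Z_i=\Vars(E_i)$, and let $X_i'\subseteq X_i$ be the set of unknowns used by a maximum matching between $E_i$ and $X_i$. By Proposition~\ref{prop:jacobian}(a), the rows $E_i$ of $J$ express each $dx$, $x\in X_i'$, in terms of the $dz$, $z\in Z_i\setminus X_i'$. So we can choose $Y_i\subseteq Z_i\setminus X_i'$ such that the $dy$, $y\in Y_i$, form a basis of the span of the $dz$, $z\in Z_i$. Then $|Y_i|=\rk(E_i)\le r$.

By Proposition~\ref{prop:jacobian}(c), the map $u\mapsto(z(u))_{z\in Z_i}$ has constant rank near $u^*$. The constant rank theorem gives, for each $x\in Z_i\setminus Y_i$, a smooth function $G_{i,x}$ such that
\begin{equation}\label{eq:new}
x-G_{i,x}(Y_i)=0
\end{equation}
holds along the solution. These equations have arity at most $r+1$. For fixed $i$, their gradients form a basis of the linear relations among the $dz$, $z\in Z_i$, so their span contains the rows $E_i$ of $J$. Taken over all $i$, the gradients therefore have rank $|B|$ on the columns $\cV_B$.

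Put $H=\bigcup_i(X_i\setminus X_i')$, so that $|H|=t$. Consider the $|B|-t$ equations \eqref{eq:new} with $x\in X_i'$, in order of increasing $i$. They compute the unknowns of $\cV_B\setminus H$ one at a time, because $Y_i\cap\cV_B\subseteq H\cup X_1'\cup\dots\cup X_{i-1}'$. In particular, their gradients are independent on the columns $\cV_B$. Add $t$ further equations \eqref{eq:new}, which we call \emph{residual}, to obtain a set $B'$ of $|B|$ equations whose Jacobian on $\cV_B$ is invertible.

The equations of $B'$ use only variables of $\Vars(B)$. So replacing every $B$ by $B'$ gives a model whose Jacobian is block triangular and invertible. The solution of $M$ satisfies it, so it is a rewriting.

It remains to allow for $B'$ splitting into several blocks. Let $C$ be one of them, and let $D$ be the set of equations of $B'$ that strictly precede $C$. The equations of $D$ contain exactly $|D|$ unknowns of $\cV_B$; call this set $\cV_D$. Every unknown of $\cV_B$ that appears in $C$ lies in $\cV_C\cup\cV_D$. Suppose $C$ has $t_C$ residual equations and $D$ has $t_D$. The other equations of $D$ compute all but $t_D$ unknowns of $\cV_D$, so at most $t_D$ equations of $C$ compute an unknown outside $\cV_C$. Hence at least $|C|-t_C-t_D\ge|C|-t$ equations of $C$ compute unknowns of $\cV_C$. In the inherited order they form a tearing of $C$ that guesses at most $t$ unknowns. The rewriting thus has tearing number at most $\tau_r(\cS)$.
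\end{proof}

\end{document}
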